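# The Spot-Check Ladder: The Optimal Error of a Leaderboard That Keeps Only Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** A leaderboard that reuses one holdout set has to withstand participants who adapt to its scores. With $n$ holdout points, the Ladder of Blum and Hardt achieves error about $n^{-1/3}$, and Hardt's Shaky Ladder about $n^{-2/5}$. Neither remembers anything about a submission except its score. Recent techniques in adaptive data analysis reach the statistical rate $n^{-1/2}$, but they retain a submission's behavior on individual examples throughout the sample.

We determine how much of this retention is necessary. If the organizer may keep $w\ge C\log n$ bits about each submission, the optimal leaderboard error is $n^{-1/2}+(wn^3)^{-1/7}$ up to logarithmic factors. In particular, the optimal exponent for a leaderboard that keeps only its published scores is $3/7$. Reaching the statistical rate takes about $\sqrt n$ bits per submission.

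Our bounds are tight, up to logarithmic factors, for any number of colluding teams and for general adaptive queries. The upper bound is an efficient mechanism. The lower bound holds against mechanisms with unlimited computation and secret randomness.

## 1 Introduction

Every score on a public leaderboard reveals something about the holdout set behind it. Participants can build this information into later submissions, whose holdout scores then overstate their quality. Blum and Hardt [BH15] showed that the damage can be contained if the leaderboard only has to track the best submission so far. Their Ladder has error $\tilde O(n^{-1/3})$ on $k$ adaptive submissions. They proved a lower bound of $\Omega(\sqrt{\log(k)/n})$ and asked for the true rate. Hardt [Har17] improved the upper bound to $\tilde O(n^{-2/5})$ by adding noise, and showed that further progress would also improve general adaptive estimation.

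That progress came recently. Gribelyuk et al. [GLL+26] answer up to $n$ adaptive queries with error $\tilde O(n^{-1/2})$. Their mechanism learns how its sample has been overfit and reweights the sample to compensate. To do so, it accumulates the values of past queries at the individual sample points.

This asks more of the organizer than the Ladder does. The Ladder can evaluate a proprietary model in a sandbox, release one number, and erase everything else. Different submissions can be scored by servers that share nothing but the holdout set and the public board. Is this simplicity compatible with the statistical rate? If it is not, is the Shaky Ladder the best mechanism of its kind?

The answer to both questions is no.

### 1.1 Our Contributions

We study mechanisms that write $w$ bits about each submission to a log and then lose access to the submission. They may read the whole log, the holdout set and a secret random string at all times. Our main results are as follows.

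1. We give an efficient mechanism, the *Spot-Check Ladder*, with leaderboard error $\tilde O(n^{-1/2}+(wn^3)^{-1/7})$. It corrects for overfitting by recording the losses of some submissions on a few secret examples.
2. We prove that every mechanism has error $\Omega(n^{-1/2}+(wn^3)^{-1/7})$ when $k\ge n$.

Both follow from a single sample complexity bound, Theorem 2.3, which has three further consequences.

1. A mechanism whose only changing state is its list of published scores, each of $O(\log n)$ bits, can achieve error $\tilde O(n^{-3/7})$. This exponent is optimal.
2. Error $\tilde O(n^{-1/2})$ is achievable if and only if $w=\tilde\Omega(\sqrt n)$.
3. The optimal error for $k$ general adaptive queries is $\tilde\Theta\big((1+(k/w)^{1/6})/\sqrt n+\sqrt k/n\big)$. So remembering past answers alone reduces the factor $k^{1/4}$ of noise addition to $k^{1/6}$.

### 1.2 Related Work

Dwork et al. [DFH+15] and Bassily et al. [BNS+16] used differential privacy for adaptive estimation, leading to a bound of $\tilde O(\sqrt k/\alpha^2)$ samples for $k$ queries with error $\alpha$. This is optimal for mechanisms that must also be accurate on their sample [NSS+18]. For general mechanisms, fingerprinting attacks give the lower bound $\Omega(\sqrt k/\alpha)$ [HU14, SU15].

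The closest work is [GLL+26], which achieves $\tilde O(\sqrt k/\alpha+1/\alpha^2)$ samples, following a bound of $\tilde O(\sqrt k/\alpha+\alpha^{-4})$ due to Lyu (see [CS26]). We take from it the idea of a hierarchy of sample blocks in which neighbors correct each other, analyzed by one shared potential. We regard our upper bound for unlimited $w$ as an adaptation of theirs. What is new is the dependence on $w$. We obtain it by moving the weights to a separate set of probe points and updating only a random few at a time. Sampled updates of this kind are familiar from learning with partially observed attributes [CSS11]. Our noisy comparisons are a variant of the sparse vector technique [HR10, CL23].

Our attack also has ancestors. Summing random submissions according to their scores is the boosting attack of [BH15]. Shifting submissions to keep the leaderboard responsive is from [Har17], and hiding them behind one-time pads is from [HU14, SU15]. Claim 5.2 is a Gaussian fingerprinting lemma, similar to those used against linear sketches [CS26]. The Fisher information of a short message was bounded in [BHÖ20]. The new step is an exact identity, Claim 5.3, that separates what the log reveals about the attacker's state from what it does not.

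Dinur et al. [DSWZ23] bound the total space of a mechanism, including the space for its sample, which is a different resource from ours. Allouah and Duchi [AD26] study leaderboards with several evaluation criteria.

### 1.3 Preliminaries

The holdout set $S$ consists of $n$ independent draws from a distribution $\mathcal D$ over $X\times Y$. Given a loss $\ell\colon Y\times Y\to[0,1]$, we identify a classifier $f$ with the function $q(x,y)=\ell(f(x),y)$. For any function $v$ on $X\times Y$, we write $\mathcal D(v)$ for its expectation and $S(v)$ for its average over $S$. Thus $\mathcal D(q)$ is the true loss of $f$.

The letter $C$ denotes a sufficiently large absolute constant, and the target error $\alpha$ is at most a small absolute constant. Tildes hide factors polynomial in $\log(kn/\alpha)$.

## 2 Adaptive Loss Estimation from a Log

There are $k$ rounds and $m\le k$ teams, all controlled by one analyst. In round $t$ the analyst submits a classifier $f_t$, with loss function $q_t$, on behalf of a team $j_t$, and receives a score $R_t$. The submission may depend on $\mathcal D$ and on all earlier scores. As in the formal model of [BH15], the analyst has no other access to $S$.

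**Definition 2.1.** A *$w$-bit mechanism* is a sequence of maps

$$(R_t,\pi_t)=\mathcal M_t(S,\omega,\pi_1,\dots,\pi_{t-1},j_t,f_t),\qquad \pi_t\in\{0,1\}^w,$$

where $\omega$ is a secret random string independent of $S$. We call $\pi_1,\pi_2,\dots$ the *log*. It is not shown to the analyst.

Rounded empirical scores, the Ladder, and the Shaky Ladder with rounded outputs all have $w=O(\log n)$. The parameter-free Ladder stores a full loss vector, so it has $w\approx n$.

### 2.1 Leaderboard Accuracy

**Definition 2.2.** The *leaderboard error* is

$$\mathrm{lberr}=\max_{t\le k}\Big|R_t-\min_{i\le t:\ j_i=j_t}\mathcal D(q_i)\Big|.$$

A mechanism is *$\alpha$-accurate* if, for every distribution and every analyst, $\mathrm{lberr}\le\alpha$ with probability at least $2/3$.

The case $m=1$ is the definition of [BH15]. The case $m=k$, with one submission per team, is general adaptive estimation.

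**Theorem 2.3.** *Let $B=\min\{k,\lceil m/\alpha\rceil\}$ and*

$$n^*=\frac1{\alpha^2}+\frac{(B/w)^{1/3}}{\alpha^2}+\frac{\sqrt B}{\alpha}.$$

*If $w\ge C\log(B/\alpha)$, there is a polynomial-time $\alpha$-accurate $w$-bit mechanism that uses $O(n^*\log^7(k/\alpha))$ samples. Conversely, for every $w\ge1$, an $\alpha$-accurate $w$-bit mechanism needs $\Omega(n^*)$ samples, even for the $0/1$-loss on a sufficiently large finite domain.*

The two halves are Theorems 3.1 and 5.5. For $m=1$ and $k\ge1/\alpha$ we have $n^*=\Theta(\alpha^{-2}+w^{-1/3}\alpha^{-7/3})$. Solving for $\alpha$ gives the rate in the introduction.

## 3 The Spot-Check Ladder Mechanism

We split the holdout set into blocks $S_0,\dots,S_L$, called *rungs*, and $d$ *probes*. Rung $0$ produces most of the scores and may be badly overfit. Each higher rung is allowed half as much use as the one below it. Every rung adjusts its empirical loss by a weighted sum over the probes. When two neighboring rungs disagree about a submission, we update their weights using only a random $p$-fraction of the probes. This spot check is what goes into the log.

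A rough count explains the cube root. With $n=M/\alpha^2$ samples, $B$ noisy scores let the analyst bias rung $0$ by about $\alpha\sqrt B/M$. Learning this bias takes $B/M^2$ full updates, or $B$ spot checks at rate $p=1/M^2$. The probes need only a constant privacy parameter, for which $d=B/M$ of them suffice. A spot check therefore records $pd=B/M^3$ bits.

Formally, let $K=2^L$ be the least power of two that is at least $8B$. Let $\Lambda=C\ln(k/\alpha)$, and put

$$\tau=\frac{\alpha}{12(L+1)},\qquad p=\min\Big\{1,\ \Big(\frac{w}{24\Lambda^2K}\Big)^{2/3},\ \frac1{\tau^2K}\Big\},$$

$$n_0=\Big\lceil\frac{2400\Lambda^3}{\tau^2\sqrt p}\Big\rceil,\qquad d=\big\lceil\Lambda^2K\sqrt p\,\big\rceil .$$

For each rung $r$, define

$$\varepsilon_r=\frac{\tau}{200}\sqrt{\frac{pK}{2^r\Lambda}},\qquad \kappa_r=6\varepsilon_r,\qquad \eta_r=\frac{p\tau}{3\cdot2^r},\qquad H_r(u)=\max_{|y|\le\kappa_r}\Big(yu-\frac{y^2}{2\eta_r}\Big).$$

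Note that $\kappa_r\le1$, and that $H_r'(u)$ equals $\eta_ru$ clipped to $[-\kappa_r,\kappa_r]$. The randomized procedure $\mathsf{Test}(x)$ *fires* with probability $1/(1+e^{-\Lambda x/\tau})$.

> **Input:** Rungs $S_0,\dots,S_L$ of $n_0$ points each, probes $z_1,\dots,z_d$, and independent uniform coins $\zeta_{i,t}\in[0,1]$.
>
> **Algorithm:** Set all counters $u_{r,i}$ to $0$ and all team scores $\mathrm{best}(j)$ to $1$. In round $t$, given team $j$ and loss function $q$:
>
> 1. For every rung $r$, compute $e_r=S_r(q)+\frac1d\sum_iH_r'(u_{r,i})\,q(z_i)$.
> 2. For $r=L,\dots,1$ and $s=\pm1$, run $\mathsf{Test}(s(e_{r-1}-e_r)-2\tau)$, stopping at the first test that fires. If none fires, set $r=0$. Call $r$ the rung of this round.
> 3. *Correction.* If $r\ge1$, then for each probe $i$ let $b_i=\mathbf 1\{\zeta_{i,t}<p\,q(z_i)\}$. Subtract $s2^rb_i/p$ from $u_{r-1,i}$ and add it to $u_{r,i}$.
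> 4. *Improvement.* Let $\bar e$ be the value $e_r$ from Step 1, clipped to $[0,1]$. If $\mathsf{Test}(\mathrm{best}(j)-\bar e-\alpha/2)$ fires, halve the interval $[0,1]$ a total of $\lceil\log_2(1/\tau)\rceil$ times, keeping the lower half whenever $\mathsf{Test}(\text{midpoint}-\bar e)$ fires, and set $\mathrm{best}(j)$ to the final left endpoint.
> 5. Output $R_t=\mathrm{best}(j)$. A round with a correction or an improvement *costs* $2^r$. Once the total cost reaches $K$, skip Steps 1–4 in all later rounds.

**Figure 1:** The Spot-Check Ladder Mechanism.

**Theorem 3.1.** *If $w\ge C\log(B/\alpha)$, the Spot-Check Ladder can be implemented as an $\alpha$-accurate $w$-bit mechanism. It uses $O(n^*\Lambda^7)$ samples.*

*Proof.* Since $p\le1/(\tau^2K)$, we have $d\le n_0$. The sample size is therefore at most $(L+2)n_0=O(n^*\Lambda^7)$. We first analyze Figure 1 as written, and address the length of the log at the end. We may assume that the analyst is deterministic. The *transcript* is the sequence of all test outcomes. It determines every submission and every score.

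Let $\delta=e^{-\Lambda}$. A test *errs* if it fires on an argument below $-\tau$, or fails to fire on an argument above $\tau$. Each test errs with probability at most $\delta$. A round has at most $3\Lambda$ tests, of which at most $\Lambda$ fire. So the expected number of erring tests is at most $\beta=3k\Lambda\delta$. For large $C$,

$$L+1\le\Lambda,\qquad 4\beta\le\tau/1000,\qquad 8\Lambda\delta/p\le\tau/1000. \tag{1}$$

**Claim 3.2.** *Let $P$ and $P'$ be the laws of the transcript on two inputs. Suppose that after any history the two arguments of the next test differ by at most $\Delta$. Suppose also that along any transcript, at most $N\ge1$ tests with differing arguments fire. If $8\Lambda^2\Delta\sqrt N/\tau\le\varepsilon\le1$, then $P(E)\le e^\varepsilon P'(E)+\delta$ for every event $E$.*

*Proof.* Put $a=\Lambda\Delta/\tau$, $\gamma=1/(4a\sqrt N)$ and $\rho=5\gamma^2a^2$. Then $\gamma\ge2\Lambda/\varepsilon\ge1$ and $\gamma a\le1/4$.

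Consider a test that fires with probability $\theta$ under $P$ and whose log-odds under $P'$ are larger by $x\in[-a,a]$. Its outcome $b\in\{0,1\}$ has likelihood ratio $Z=e^{-xb}(1+\theta(e^x-1))$. Writing $y=\gamma(e^x-1)$, we have

$$\mathbb E_P[Z^\gamma e^{-\rho b}]=\big(1+\theta(e^{-\gamma x-\rho}-1)\big)\big(1+\theta(e^x-1)\big)^\gamma\le\exp\big(\theta(e^{-\gamma x-\rho}-1+y)\big).$$

Here $|y|\le2\gamma a\le1/2$ and $y\le\gamma x+\gamma a^2$. Hence $\ln(1-y)\ge-y-y^2\ge-\gamma x-\rho$, and the expectation is at most $1$.

Multiplying over the tests with differing arguments gives a supermartingale, so $\mathbb E_P(P/P')^\gamma\le e^{\rho N}=e^{5/16}$. By Markov's inequality, $P/P'$ exceeds $e^\varepsilon$ with probability at most $e^{5/16-2\Lambda}\le\delta$. ∎

We regard a probe together with all of its coins as a single data item, $\hat z_i=(z_i,\zeta_{i,1},\dots,\zeta_{i,k})$.

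**Claim 3.3.** *Let $z$ be a point of $S_r$ and $\varepsilon=\varepsilon_r$, or let $z=\hat z_i$ and $\varepsilon=1$. Let $z'$ be an independent copy of $z$. If the function $g$ is determined by the transcript and takes values in $[0,G]$, then*

$$\mathbb Eg(z)\le e^\varepsilon\,\mathbb Eg(z')+\delta G\qquad\text{and}\qquad\mathbb Eg(z')\le e^\varepsilon\,\mathbb Eg(z)+\delta G .$$

*Proof.* The total cost is always below $2K$. A test involving $S_r$ can fire only in a round that costs at least $2^r$. So when one point of $S_r$ is replaced, Claim 3.2 applies with $\Delta=1/n_0$, $N=2\Lambda K/2^r$ and $\varepsilon=\varepsilon_r$.

Given the history, the counters $u_{r,i}$ depend only on $\hat z_i$. Replacing $\hat z_i$ therefore changes each $e_r$ by at most $2\kappa_0/d$. At most $K$ rounds contain a test that fires, so Claim 3.2 applies with $\Delta=4\kappa_0/d$, $N=\Lambda K$ and $\varepsilon=1$.

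In either case, compare the runs on $z$ and on $z'$, integrate over the level sets of $g$, and use that $z$ and $z'$ are exchangeable. ∎

**Claim 3.4.** *The total cost $W$ of the rounds with a correction satisfies $\mathbb EW\le K/100$.*

*Proof.* For the analysis, we maintain functions $v_0,\dots,v_L$, initially zero. Each correction subtracts $s2^rq$ from $v_{r-1}$ and adds it to $v_r$. These functions are determined by the transcript, and they satisfy $\sum_rv_r=0$ and $|v_r|\le2K$. Consider the potential

$$\Psi=\sum_{r=0}^L\Big(S_r(v_r)+\frac1d\sum_iH_r(u_{r,i})\Big),$$

which starts at zero.

*Upper bound on $\Psi$.* The coins used in a correction are fresh. Hence $b_i/p$ has conditional mean $q(z_i)$ and second moment at most $1/p$. Since $H_r'$ is $\eta_r$-Lipschitz, the conditional expected change of $\Psi$ is at most

$$-2^rs(e_{r-1}-e_r)+\frac{4^r(\eta_{r-1}+\eta_r)}{2p}=-2^r\Big(s(e_{r-1}-e_r)-\frac\tau2\Big).$$

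If the test that caused the correction did not err, this is at most $-2^r\tau/2$. Otherwise it is at most $-2^r\tau/2+4K$, because every $e_r$ lies in $[-1,2]$. So at the end of the interaction,

$$\mathbb E\Psi\le-\tfrac\tau2\,\mathbb EW+4K\beta. \tag{2}$$

*Lower bound on $\Psi$.* Applying Claim 3.3 to the positive and negative parts of $v_r$ gives

$$\mathbb E[S_r(v_r)-\mathcal D(v_r)]\ge-2\varepsilon_r\,\mathbb E\,\mathcal D(|v_r|)-4K\delta.$$

Next, $u_{r,i}=G_r(\hat z_i)$ for a function $G_r$ that is determined by the transcript and satisfies $|G_r|\le2K/p$. On an independent item $(z',\zeta')$, averaging $G_r$ over the coins $\zeta'$ gives exactly $v_r(z')$. Jensen's inequality and Claim 3.3 yield

$$\mathbb E\,\mathcal D(|v_r|)\le\mathbb E|G_r(z',\zeta')|\le3\,\mathbb E|u_{r,i}|+2K\delta/p.$$

Together, these bounds give

$$\mathbb E[S_r(v_r)-\mathcal D(v_r)]\ge-\frac{\kappa_r}d\sum_i\mathbb E|u_{r,i}|-\frac{8K\delta}p .$$

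Finally, $H_r(u)\ge\kappa_r|u|-\kappa_r^2/(2\eta_r)$ and $\kappa_r^2/(2\eta_r)\le\tau K/(500\Lambda)$. Sum over $r$, and use $\sum_r\mathcal D(v_r)=0$ and (1), to obtain $\mathbb E\Psi\ge-3\tau K/1000$. Comparing with (2) proves the claim. ∎

Call a round *bad* if Steps 1–4 are executed and either $R_t>\mathcal D(q_t)+\alpha$, or the round has an improvement and $R_t<\mathcal D(q_t)-\alpha$.

**Claim 3.5.** *The probability that no test errs and some round is bad is at most $1/100$.*

*Proof.* Suppose no test errs. All comparisons above the rung of the round failed to fire, so $|\bar e-S_L(q_t)|\le3L\tau+\kappa_L\le(3L+1)\tau$. The search in Step 4 finds $\bar e$ to within $2\tau$. Therefore a round with an improvement has $|R_t-S_L(q_t)|\le\alpha/4$, and a round without one has $R_t\le S_L(q_t)+3\alpha/4$.

Let $t$ be the first bad round. Put $g=q_t$ if $R_t$ is too large and $g=1-q_t$ if it is too small. Put $g=0$ if no round is bad. The transcript determines $g$, and on the event in the claim we have $S_L(g)-\mathcal D(g)\ge\alpha/4$. If that event has probability $\theta$, then Claim 3.3 gives

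$$\theta\alpha/4-\beta\le\mathbb E[S_L(g)-\mathcal D(g)]\le2\varepsilon_L+\delta\le\tau/100+\delta.$$

By (1) and $\tau\le\alpha/12$, this implies $\theta\le1/100$. ∎

With probability at least $0.95$, no test errs, no round is bad, and $W<K/2$. Suppose this happens. Each improvement lowers a team's score by at least $\alpha/2-3\tau\ge\alpha/4$, so there are at most $4B\le K/2$ improvements. The total cost thus stays below $K$, and no round is skipped.

A team's score never increases, so it is at most $\mathcal D(q_i)+\alpha$ for each of the team's submissions $i$ so far. It also either equals $1$ or was set by an improvement in some round $i$, in which case it is at least $\mathcal D(q_i)-\alpha$. Hence $\mathrm{lberr}\le\alpha$.

It remains to describe the log. The team, score, rung, sign and cost of a round take $O(\log(B/\alpha))\le w/2$ bits. In a correction we also record $b_i$ for those probes with $\zeta_{i,t}<p$. All other $b_i$ are zero, and the coins are part of $\omega$, so the counters can be recomputed from the log.

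The number of recorded bits $b_i$ is binomial with mean $pd\le w/24+1\le w/12$. By the Chernoff bound it exceeds $w/2$ with probability at most $2^{-w/2}$. There are at most $K$ corrections, so all entries fit except with probability $K2^{-w/2}\le1/100$. If an entry does not fit, the mechanism may behave arbitrarily. ∎

## 4 A mechanism that keeps only its scores

The private log can be dispensed with. Call a mechanism *score-keeping with precision $b$* if its scores have $b$ binary digits and $R_t$ is a function of $S$, $\omega$, $f_t$ and $R_1,\dots,R_{t-1}$.

**Corollary 4.1.** *Let $m=1$, $k\ge n$ and $b=\lceil C\log n\rceil$. The optimal leaderboard error of a score-keeping mechanism with precision $b$ is $\tilde\Theta(n^{-3/7})$.*

*Proof.* Such a mechanism is a $b$-bit mechanism, so the lower bound follows from Theorem 2.3.

For the upper bound, run the Spot-Check Ladder with $w=O(\log n)$. Encrypt each log entry with a fresh one-time pad from $\omega$, and append it to the score as additional low-order digits. This changes the score by at most $\tau$ and lets the mechanism recover its log. The added digits are uniform and independent of the holdout set and the mechanism's other coins. We may therefore treat them as coins of the analyst, and Theorem 3.1 applies. ∎

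## 5 The echo attack

The boosting attack builds a weighted sum of random submissions and submits it at the end. A mechanism can defeat this by reserving data for the last round. Our attack instead mixes the running sum into *every* submission, with a small random coefficient. The randomness prevents the mechanism from subtracting a known bias. The small size ensures that a short log entry reveals little about the sum.

We first describe the attack as a game in $\mathbb R^n$, with one coordinate per holdout point. Its parameters are an integer $T$, reals $\lambda>0$ and $0<c_0\le T^{-1/2}$, and a switch $\vartheta\in\{0,1\}$. Let $U_0=0$. For $t=1,\dots,T$:

1. Independently draw $\mu_t$ with density $\frac\lambda2e^{-\lambda|\mu|}$, a coefficient $c_t$ uniform in $[0,c_0]$, and $\xi_t,\xi_t'\sim N(0,I_n)$.
2. With $\sigma_t^2=2-\vartheta(t-1)c_t^2\in[1,2]$, show the player the vector
$$V_t=\mu_t\mathbf 1+c_tU_{t-1}+\xi_t+\sigma_t\xi_t'.$$
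3. The player writes an entry $\pi_t\in\{0,1\}^w$, a function of $V_t$ and $\pi_1,\dots,\pi_{t-1}$. Its first bit encodes a guess $s_t\in\{\pm1\}$ for the sign of $\mu_t$.
4. Set $U_t=U_{t-1}+s_t\xi_t$.

The player's *advantage* is $a=\frac1T\sum_t\mathbb E[s_t\operatorname{sign}(\mu_t)]$.

**Theorem 5.1.** *Every player satisfies $\lambda^2a^2\le n$. Moreover:*

*(i) If $\vartheta=1$, $w\le T$ and $c_0=(wT^2)^{-1/3}$, then $\lambda^2a^2\le12\,n\,(w/T)^{1/3}$.*

*(ii) If $\vartheta=0$ and $c_0=T^{-1/2}$, then $\lambda^2a^2\le n(n+4\sqrt T)/T$.*

*Proof.* Given the earlier entries, the guess $s_t$ is a function of $V_t$. Define its Gaussian smoothing

$$F_v(y)=\mathbb E\,s_t(y+\sqrt v\,\xi),\qquad \xi\sim N(0,I_n).$$

This function depends on the past only through the log. For $v\ge1$ it is smooth with bounded derivatives, and it satisfies $|F_v|\le1$ and $\partial_vF_v=\frac12\Delta F_v$. Write $\mathbb E_t$ for the expectation over $\xi_t$ and $\xi_t'$ alone. Differentiating the Gaussian density gives

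$$\mathbb E_t[s_t\xi_t]=\mathbb E_t[s_t\xi_t']/\sigma_t=\nabla F_{1+\sigma_t^2}(\mu_t\mathbf 1+c_tU_{t-1}). \tag{3}$$

**Claim 5.2.** $\mathbb E\langle s_t\xi_t,\mathbf 1\rangle=\lambda\,\mathbb E[s_t\operatorname{sign}(\mu_t)]$. *Consequently, $\mathbb E\langle U_T,\mathbf 1\rangle=\lambda aT$.*

*Proof.* By (3), $\mathbb E_t\langle s_t\xi_t,\mathbf 1\rangle$ is the derivative of $\mathbb E_ts_t$ with respect to $\mu_t$. Integrate by parts against the density of $\mu_t$. ∎

Since $\mathbb E|\langle\xi_t,\mathbf 1\rangle|\le\sqrt n$, the claim gives $\lambda^2a^2\le n$.

Part (ii) is also immediate. When $\vartheta=0$, equation (3) shows that $\mathbb E_t\langle U_{t-1},s_t\xi_t\rangle$ is the derivative of $c\mapsto F_3(\mu_t\mathbf 1+cU_{t-1})$ at $c_t$. Its average over $c_t$ is at most $2/c_0$. Hence $\mathbb E\|U_T\|^2\le T(n+4\sqrt T)$, and (ii) follows from Claim 5.2 by Cauchy–Schwarz.

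For part (i), the term $n$ in this bound is too large. We replace $U_t$ by a vector that measures only how the log makes $U_t$ deviate from a Gaussian.

Let $y_t=V_t-\sigma_t\xi_t'$. Given the earlier entries and $c_t$, let $p_t(\pi\mid y)$ be the probability over $\xi'_t$ that the player writes $\pi$ when $y_t=y$. As a function of $y$, it is either identically zero, or positive and smooth with bounded derivatives. Define

$$g_t=\nabla_y\ln p_t(\pi_t\mid y_t),\qquad A_t=\sum_{i\le t}\big(s_i+(i-1)c_i\big)\,g_i .$$

Equivalently, $\sigma_tg_t$ is the conditional mean of $\xi_t'$ given $\pi_t$ and all other variables drawn so far. In particular,

$$\mathbb E_tg_t=0,\qquad \mathbb E_t[s_tg_t]=\mathbb E_t[s_t\xi_t']/\sigma_t,\qquad \mathbb E\|g_t\|^2\le2w. \tag{4}$$

To see the last bound, let $E$ be an event and $x=\mathbb E[\xi_t'\mid E]$. Jensen's inequality gives

$$e^{\|x\|^2}\le\mathbb E\big[e^{\langle x,\xi_t'\rangle}\mid E\big]\le e^{\|x\|^2/2}/\Pr(E).$$

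So $\|x\|^2\le2\ln(1/\Pr(E))$. Averaging over the possible entries bounds $\mathbb E\|g_t\|^2$ by twice the conditional entropy of $\pi_t$, which is at most $2w\ln2$.

**Claim 5.3.** *Let $\phi\colon\mathbb R^n\to\mathbb R^n$ be smooth and bounded, with bounded derivatives. It may depend on $\pi_1,\dots,\pi_t$. Then*

$$\mathbb E\langle A_t,\phi(U_t)\rangle=\mathbb E\big[\langle U_t,\phi(U_t)\rangle-t\operatorname{div}\phi(U_t)\big].$$

*Proof.* Condition on all $\mu_i$ and $c_i$. The joint density of $\xi_1,\dots,\xi_t$ and $\pi_1,\dots,\pi_t$ is

$$Q=\prod_{i\le t}(2\pi)^{-n/2}e^{-\|\xi_i\|^2/2}\,p_i(\pi_i\mid y_i).$$

Fix a log of positive probability. This fixes $\phi$ and the signs $s_i$. For $x\in\mathbb R^n$, translate every $\xi_i$ by $s_ix$. Then $U_i$ moves by $ix$, and $y_i$ moves by $(s_i+(i-1)c_i)x$. So the gradient of $\ln Q$ with respect to $x$, at $x=0$, is $A_t-U_t$.

For each coordinate $j$, the translation leaves $\int\phi_j(U_t)\,Q\,d\xi_1\cdots d\xi_t$ unchanged. Differentiate this integral with respect to $x_j$, and then sum over $j$ and over all logs. ∎

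**Claim 5.4.** *If $\vartheta=1$, then $\mathbb E\langle A_{t-1},A_t-A_{t-1}\rangle\le2/c_0$.*

*Proof.* Fix $\mu_t=\mu$ and $c_t=c$, which are independent of the past, and let $v(c)=3-(t-1)c^2$. By (3) and (4),

$$\mathbb E_t[A_t-A_{t-1}]=\phi(U_{t-1}),\qquad\text{where }\phi(u)=\nabla F_{v(c)}(\mu\mathbf 1+cu).$$

The function $\phi$ depends on the past only through the log, so Claim 5.3 applies at time $t-1$. With all derivatives of $F$ evaluated at $\mu\mathbf 1+cU_{t-1}$, it gives

$$\mathbb E\langle A_{t-1},\phi(U_{t-1})\rangle=\mathbb E\big[\langle U_{t-1},\nabla F_{v(c)}\rangle-(t-1)c\,\Delta F_{v(c)}\big]=\mathbb E\Big[\frac{d}{dc}F_{v(c)}(\mu\mathbf 1+cU_{t-1})\Big].$$

The second equality uses $\partial_vF_v=\frac12\Delta F_v$. Since $|F_v|\le1$, the average of this derivative over $c\in[0,c_0]$ is at most $2/c_0$. ∎

In part (i) we have $Tc_0=(T/w)^{1/3}\ge1$. Claim 5.4 and (4) therefore give

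$$\mathbb E\|A_T\|^2\le T\Big(\frac4{c_0}+2w(1+Tc_0)^2\Big)\le12\,w^{1/3}T^{5/3}.$$

On the other hand, Claim 5.3 with $\phi\equiv\mathbf 1$ and Claim 5.2 give $\mathbb E\langle A_T,\mathbf 1\rangle=\lambda aT$. By Cauchy–Schwarz, $(\lambda aT)^2\le n\,\mathbb E\|A_T\|^2$, which proves (i). ∎

### 5.1 A lower bound on leaderboard accuracy

**Theorem 5.5.** *For all $n,k,m,w\ge1$ and $\alpha\le1/2500$, there is a finite domain on which an $\alpha$-accurate $w$-bit mechanism for the $0/1$-loss with $n$ samples exists only if $n=\Omega(n^*)$.*

*Proof.* We turn an accurate mechanism into a player with constant advantage. Let

$$\lambda=\frac1{2500\alpha},\qquad T=\min\Big\{k,\ m\Big\lceil\frac1{10^4\alpha}\Big\rceil\Big\}=\Omega(B).$$

The teams submit in rotation, and round $t\le T$ has the offset

$$o_t=\tfrac12-5000\,\alpha\,\lfloor(t-1)/m\rfloor\in[0,\tfrac12].$$

*The analyst.* Let $N$ be a large integer. The analyst runs the echo attack with vectors in $\mathbb R^N$. Using independent uniform $\zeta_t(x)\in[0,1]$, it forms the error pattern

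$$\mathrm{err}_t(x)=\mathbf 1\big\{\zeta_t(x)\le o_t+\tfrac12\mathbf 1\{V_t(x)<0\}\big\},\qquad x\in[N].$$

It submits a classifier with this pattern, and sets $s_t=1$ if $R_t\le o_t+\frac14$ and $s_t=-1$ otherwise.

To realize the pattern, let $X=[N]\times\{0,1\}^T$ and draw a uniform pad $\rho(x)\in\{0,1\}^T$ for each $x$. Let $\mathcal D$ be uniform on the inputs $(x,\rho(x))$, each with label $0$. The submission is

$$f_t(x,b)=b_t\oplus h_t(x),\qquad\text{where } h_t(x)=\rho_t(x)\oplus\mathrm{err}_t(x).$$

Its loss at $(x,\rho(x))$ is $\mathrm{err}_t(x)$. The mechanism is accurate for each choice of the pads and the analyst's coins, and hence also on average over them.

*The player.* If $x$ is not sampled, then $\rho_t(x)$ affects the interaction only through $h_t(x)$. We may therefore draw these values $h_t(x)$ uniformly in advance and define $\rho_t(x)$ from them, without changing any distribution.

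Suppose the $n$ sampled indices are distinct. Fix them, along with their pads, the string $\omega$, all $\zeta_t(x)$, and the values of $h_t$ outside the sample. Then $f_t$ is a function of the restriction of $V_t$ to the sample. With $s_t$ prepended to its log entries, the mechanism is a player in the game in $\mathbb R^n$, with entries of $w+1$ bits.

*Its advantage.* The signs $s_t$ are independent of the Gaussian coordinates and the coins $\zeta_t(x)$ outside the sample. Given the signs and all $\mu_i$ and $c_i$, the values $V_t(x)$ at unsampled indices are thus independent $N(\mu_t,\nu_t)$ variables, where $\nu_t=1+\sigma_t^2+(t-1)c_t^2\in[3,4]$.

Take $N$ large enough. Then by Hoeffding's inequality, with probability at least $0.98$ the sampled indices are distinct and every true loss $\mathcal D(q_t)$ is within $\alpha$ of

$$o_t+\tfrac14-\psi_t,\qquad\text{where }\psi_t=\tfrac12\big(\Phi(\mu_t/\sqrt{\nu_t})-\tfrac12\big).$$

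Here $\Phi$ is the standard normal distribution function. The number $\psi_t$ has the sign of $\mu_t$ and satisfies $\min\{|\mu_t|,1\}/12\le|\psi_t|\le|\mu_t|/8$.

Fix a round $t$. Each of the following holds with probability at least $0.99$.

- We have $|\mu_t|>25\alpha$, and hence $|\psi_t|>2\alpha$.
- For every $r\ge1$ with $rm<t$, we have $\lambda\mu_{t-rm}<15r$. Hence every earlier submission $i$ of the same team has $o_i-\psi_i>o_t+2\alpha$.

Suppose all these events occur and $\mathrm{lberr}\le\alpha$. If $\mu_t>0$, the team's best true loss is below $o_t+\frac14-\alpha$, so $s_t=1$. If $\mu_t<0$, it is above $o_t+\frac14+\alpha$, so $s_t=-1$. Thus in each round, with probability at least $2/3-0.04>0.6$, the sampled indices are distinct and the guess is correct. Some choice of the fixed variables therefore gives a player with advantage $a\ge1/5$.

This argument works for every admissible $c_0$ and $\vartheta$, so all three bounds of Theorem 5.1 apply. The first gives $n=\Omega(\alpha^{-2})$. Part (ii) gives $n=\Omega(\sqrt B/\alpha)$, since $\lambda\ge1$. Part (i) gives $n=\Omega((B/w)^{1/3}\alpha^{-2})$ when $w+1\le T$, and for larger $w$ this already follows from the first bound. ∎

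## 6 Conclusion

The optimal leaderboard error depends on how much the organizer retains about each submission. Scores alone give the exponent $3/7$, and the statistical exponent $1/2$ requires about $\sqrt n$ bits per submission. An organizer who promises to keep nothing but scores therefore pays a polynomial price in accuracy, though a smaller one than that of noise addition.

Our bounds leave a polylogarithmic gap. The constants in the Spot-Check Ladder are also far from practical, and we have not tested it on competition data. It would be useful to find a parameter-free version and to see whether spot checks help at realistic sample sizes.

## References

[AD26] Y. Allouah and J. Duchi. How reusable are benchmarks with richer feedback? arXiv:2609.32109, 2026.

[BH15] A. Blum and M. Hardt. The Ladder: A reliable leaderboard for machine learning competitions. ICML, 2015.

[BHÖ20] L. P. Barnes, Y. Han, and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. JMLR, 2020.

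[BNS+16] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman. Algorithmic stability for adaptive data analysis. STOC, 2016.

[CL23] E. Cohen and X. Lyu. The target-charging technique for privacy analysis across interactive computations. NeurIPS, 2023.

[CS26] E. Cohen and U. Stemmer. No escape from the quadratic barrier: Adaptive attacks on linear $\ell_2$ sketches. arXiv:2610.25008, 2026.

[CSS11] N. Cesa-Bianchi, S. Shalev-Shwartz, and O. Shamir. Efficient learning with partially observed attributes. JMLR, 2011.

[DFH+15] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. STOC, 2015.

[DSWZ23] I. Dinur, U. Stemmer, D. P. Woodruff, and S. Zhou. On differential privacy and adaptive data analysis with bounded space. EUROCRYPT, 2023.

[GLL+26] E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. P. Woodruff, H. Yu, and S. Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699, 2026.

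[Har17] M. Hardt. Climbing a shaky ladder: Better adaptive risk estimation. arXiv:1706.02733, 2017.

[HR10] M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.

[HU14] M. Hardt and J. Ullman. Preventing false discovery in interactive data analysis is hard. FOCS, 2014.

[NSS+18] K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman. The limits of post-selection generalization. NeurIPS, 2018.

[SU15] T. Steinke and J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. COLT, 2015.
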